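\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\def\QO{\mathcal{Q}_{1}}
\def\RO{\mathcal{R}_{1}}
\def\Net{\mathcal{N}}
\def\MC{\operatorname{MC}}
\def\tr{\operatorname{tr}}
\def\C{\mathbb{C}}

\begin{document}

\title{Attaining the Min-Cut in One Shot\\ on Gapped Entanglement Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the one-shot zero-error capacity $\QO$ of a quantum repeater
network with arbitrary edge dimensions. Fix the number of vertices, and
suppose that every non-minimal cut exceeds the min-cut $\MC$ by at least
a fixed factor; any number of cuts may tie for the minimum. We prove
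that $\QO=\MC$ once every edge dimension exceeds a constant power of
$\log\MC$. No divisibility is assumed. Some power of $\log\MC$ is
necessary in the worst case, even on four vertices and even when the
tensor network rank $\RO$ equals $\MC$. The obstruction is an analogue
of Dehn's theorem on squared rectangles: bipartite unitaries of operator
Schmidt rank $r$ can change a local dimension by only $2^{O(r^4)}$
different ratios. As a corollary of the first result, every network has
$\QO=\RO=\MC$ after its dimensions are multiplied by any sufficiently
large integer. This proves a conjecture of Cui et al.\ in a stronger,
deterministic form.
\end{abstract}

\section{Introduction}

A basic question about a quantum repeater network is how much
entanglement it can deliver with certainty in a single use. Let
$\Net=(G,d,S,T)$, where $G=(V,E)$ is a connected simple graph with a
source $S=\{s\}$ and a sink $T=\{t\}$. The ends of each edge $e$ hold a
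maximally entangled state of dimension $d_e\ge2$, and the vertices may
use local operations and classical communication (LOCC). We follow Cui,
Ji, Yu and Zeng~\cite{CJYZ} in comparing two capacities.

\begin{definition}
$\QO(\Net)$ is the largest dimension of a maximally entangled state
between $s$ and $t$ that LOCC produces exactly and with probability one.
$\RO(\Net)$ is the largest rank of the map $\beta$ from the edges at $s$
to the edges at $t$ obtained by placing arbitrary tensors on the other
vertices and contracting.
\end{definition}

\begin{definition}
A cut is a set of vertices containing $s$ but not $t$. Its value is the
product of $d_e$ over the edges leaving it, and $\MC(\Net)$ is the least
value. The network has \emph{gap} $\epsilon\in(0,1]$ if every cut has
value either $\MC(\Net)$ or at least $(1+\epsilon)\MC(\Net)$.
\end{definition}

Cut values are integers, so every network has some gap. We write
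$d_{\min}=\min_e d_e$ and $[m]=\{1,\dots,m\}$. Logarithms are to base
two.

Our running example is the \emph{bridge network}. It has two nodes
$n_1,n_2$, and its edges $sn_1$, $sn_2$, $n_1t$, $n_2t$, $n_1n_2$ have
dimensions $d_1,\dots,d_5$ in this order.

One always has $\QO\le\RO\le\MC$~\cite{CJYZ}. The min-cut is the
asymptotic rate~\cite{SVW,HOW,CJYZ}, and there are one-shot protocols
that approach it with a loss in rate and a nonzero error~\cite{DH}.
Exact equality is more delicate. Cui, Freedman, Sattath, Stong and
Minton~\cite{CFSSM} proved $\RO=\MC$ when all dimensions are powers of
one integer, and found networks with $\RO<\MC$. Gesmundo, Lysikov and
Steffan~\cite{GLS} computed $\RO$ for a wide range of bridge networks.
Closest to our work, Yu~\cite{Yu} showed that teleportation attains the
min-cut of $(G,kd,S,T)$ for infinitely many, suitably divisible, $k$.
These exact results for general graphs rely on common factors among the
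dimensions.

This work shows that common factors are unnecessary. For a fixed number
of vertices and a fixed gap, $\QO=\MC$ whenever $d_{\min}$ exceeds a
constant power of $\log\MC$ (Theorem~\ref{th:main}). Conversely, there
are bridge networks with gap $1$, arbitrarily large min-cut and
$d_{\min}=\Omega((\log\MC)^{1/4})$ for which $\QO<\RO=\MC$
(Sec.~\ref{sec:gap}). Thus, in the worst case, delivering a min-cut of
$m$ ebits exactly takes $\Theta(\log m)$ ebits on the weakest edge.
Sec.~\ref{sec:k} deduces the conjecture on $(G,kd,S,T)$ stated
in~\cite{CJYZ}.

\section{Achieving the min-cut upper bound}
\label{sec:main}

\begin{theorem}
\label{th:main}
For every $n$ there is a constant $c$ with the following property. Let
$\Net$ have at most $n$ vertices and gap $\epsilon$, and let $P\ge2$ be
an integer. If $d_{\min}\ge(P/\epsilon)^c$, then
\begin{equation}
\QO(\Net)\ge(1-2^{-P})\MC(\Net).
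\end{equation}
If in addition $2^P>\MC(\Net)$, then $\QO(\Net)=\RO(\Net)=\MC(\Net)$.
\end{theorem}

The difficulty lies between two minimum cuts. That part of the network
must pass on its whole input space, although the two cuts may factor
this space in unrelated ways. We first solve this problem on bipartite
networks and then reduce the general case to them.

\subsection{Trees and matching states}

A \emph{matching state} is a bipartite state proportional to
$\sum_{x\in X}e^{\mathrm{i}\theta_x}\ket{x}\ket{\pi(x)}$, where $X$ is a
set of standard basis labels and $\pi$ is injective. It is maximally
entangled of rank $|X|$. When we say that a protocol prepares a matching
state, we allow the state to depend on the announced measurement
outcomes.

Suppose that each register of a vector is placed at a vertex of a tree
$\tau$. The \emph{tree rank} of the vector is the maximum, over
$e\in\tau$, of its Schmidt rank between the two components of $\tau-e$.
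The same definition applies to operators, with input and output
registers placed separately. Tree rank is subadditive. It is
submultiplicative under tensor products, and under composition when the
intermediate placements agree.

\begin{lemma}[{\cite[Theorem 5]{YSM}}]
\label{lm:tree}
A pure state of tree rank at most $r$ can be prepared exactly by LOCC
from a maximally entangled state of dimension $r$ on each edge of
$\tau$.
\end{lemma}

Indeed, a root prepares the state, and each vertex in turn compresses
the part meant for a child's subtree to its support and teleports it.

As an example, take the bridge network with $d_1=d_4=2$ and
$d_2=d_3=d_5=3$. The map $[2]\times[3]\to[3]\times[2]$ that fixes
$(x,y)$ for $y\le2$ and sends $(x,3)$ to $(3,x)$ is a bijection. Its
matrix is a sum of three tensor products. So $n_1$ and $n_2$ can prepare
the corresponding matching state using the edge between them, and then
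teleport its four registers to $s$ and $t$. This gives $\QO=6$. We
remark that it corrects the value $5$ reported for this network, from a
computer search, in~\cite[Theorem 10]{CJYZ}.

\subsection{Bipartite networks}

Let $H$ be a connected bipartite multigraph with sides $I,J$ and $h\ge2$
vertices. In this subsection all constants depend only on $H$. The edges
carry \emph{real} weights $w_e$ such that $a_v=\prod_{e\ni v}w_e$ is an
integer for every vertex $v$. Put
\[
A_I=\prod_{i\in I}[a_i],\qquad A_J=\prod_{j\in J}[a_j],
\]
with the factor $[a_v]$ placed at $v$. Both sets have $N=\prod_e w_e$
elements, and we want to match them. Rounding the weights down matches
most elements. We will gather the remaining ones into a few small sets
that are cheap to handle.

Fix a spanning tree $\tau$ and an integer $\ell\ge1$, and let
$L=2^\ell+1$. Give each $e\in\tau$ one \emph{small register} $Y_{v,e}$
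for every vertex $v$ of $H$, with values in $\{0,1\}^\ell\cup\{*\}$.
Give every edge a \emph{large register} with values in $[m_e]$, where
\[
m_e=\lfloor w_e/L^h\rfloor\ \ (e\in\tau),\qquad
m_e=\lfloor w_e\rfloor\ \ (e\notin\tau).
\]
Let $\Omega$ be the set of configurations of all these registers. A
\emph{box} is a product of subsets, one for each register, called its
sides.

Let $k_e=\lfloor\log(m_e/L)\rfloor$, and let $\Lambda$ be the set of
integers in $[0,2^{\sum k_e})$. We store such an integer by cutting its
binary expansion into blocks of lengths $k_e$, one for each large
register, and setting the small registers to $*$. A dyadic interval
$[j2^u,(j+1)2^u)$ in $\Lambda$ is then a box whose side lengths are
powers of two.

In the \emph{$I$-placement}, each large register sits at the $I$-end of
its edge. The register $Y_{v,e}$ sits at the $J$-end of $e$ if $v\in I$,
and at the $I$-end if $v\in J$. The \emph{$J$-placement} differs only in
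that the large registers sit at the $J$-ends.

\begin{lemma}
\label{lm:gather}
There is a constant $C$ such that the following holds for every integer
$P\ge2$. Let $K=C(\ell+P^h)$, and suppose that $L\ge K$ and
$w_e\ge L^C$ for all $e$. Then there are an interval
$[0,R)\subset\Lambda$ with
\[
|\Omega|+R\ge(1-2^{-P})N,
\]
a partition of it into at most $K$ dyadic intervals, and an injection
$\alpha_I$ from the disjoint union $\Omega\sqcup[0,R)$ to $A_I$, with
the following property. In the $I$-placement, the vector
\[
\ket{\alpha_I,M}=\sum_{\omega\in M}\ket{\alpha_I(\omega)}\ket{\omega}
\]
has tree rank at most $(L+K)^{|I|}$ for $M=\Omega$, and at most
$(L+K)^{|I|-1}$ for each interval $M$ of the partition.
\end{lemma}

The proof shifts elements along a chain of disjoint sets, as in
Hilbert's hotel and in the spirit of embezzlement~\cite{vDH}. All steps
of the chain act at the same time, so their costs add instead of
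multiplying.

\begin{IEEEproof}
\emph{1. Rounding.} Write $I=[g]$. Call the registers $Y_{r,e}$ with
$r\in I$ \emph{moving}. For $i\in I$, merge all other registers on the
edges at $i$ into one register $z_i$, placed at $i$, with value set
$Z_i$. Let $\bar a_i\le a_i$ be the number of configurations of all
registers on the edges at $i$. Let $E_i$ be a set of $a_i-\bar a_i$
additional values for $z_i$.

Rounding lowers each $w_e$ by at most $L^h$. Hence $a_i/\bar a_i$ and
$N/|\Omega|$ are $1+O(L^{h-C})$. Also $\bar a_i/|Z_i|$ and
$|\Omega|/|\Lambda|$ are $L^{O(1)}$, with exponents independent of $C$.
For $C$ large we therefore have $m_e\ge L$ and
\begin{equation}
\label{eq:small}
|E_i|\le|Z_i|/L^{h+1},\qquad N-|\Omega|\le|\Lambda|.
\end{equation}

Let $\Xi$ be the set of all configurations in which each $z_i$ ranges
over $Z_i\sqcup E_i$. For $0\le r\le g$, define $X_r\subset\Xi$ by two
conditions:
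\begin{itemize}
\item $z_i\in Z_i$ for all $i\le r$;
\item whenever $z_i\in E_i$, all moving registers on the edges at $i$
equal $*$.
\end{itemize}
With the moving registers at the $I$-ends, $X_0$ is a product over $i$
of sets of size $a_i$, and we identify it with $A_I$. Also $X_g=\Omega$.
We pass from $X_{r-1}$ to $X_r$ in round $r$, during which the registers
$Y_{r,e}$ move to the $J$-ends.

\emph{2. Clearing the registers of round $r$.} List the
$t_*=(h-1)\ell$ bit positions of the registers $Y_{r,e}$, register by
register, in order of nondecreasing distance of $e$ from $r$ in $\tau$.
A starred register is read as all zeros and is not overwritten in this
step. For each $\xi\in E_r$ and each binary word $x$ with
$1\le|x|\le t_*$, reserve a distinct element of $Z_r$ and name it
$(\xi,x)$. By \eqref{eq:small} this takes at most $|Z_r|/L$ elements.
For the empty word put $(\xi,x)=\xi$.

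For $0\le t\le t_*$, let $D_t\subset\Xi$ be defined by these conditions:
\begin{itemize}
\item $z_r=(\xi,x)$, where $|x|=t$ and $x$ is zero at the positions that
belong to starred registers;
\item the first $t$ positions read zero;
\item all moving registers on the edges at $r$ equal $*$.
\end{itemize}
The sets $D_t$ are disjoint. Let $\psi_t:D_{t-1}\to D_t$ append the bit
at position $t$ to $x$ and reset that position to zero. This is a
bijection. It preserves the set of starred registers and each $z_i$ with
$i\ne r$, so it maps $D_{t-1}\cap X_{r-1}$ onto $D_t\cap X_{r-1}$.
Moreover,
\[
D_0\cap X_{r-1}=X_{r-1}\setminus X_r,\qquad
D_t\cap X_{r-1}\subset X_r\ \ (t\ge1).
\]
Consequently the sizes of the sets $F_r=D_{t_*}\cap X_{r-1}$ add up to
$N-|\Omega|$.

\emph{3. Cutting into pieces.} Fixing which moving registers are starred
and which $z_i$ lie in $E_i$ partitions $F_r$ into $O(1)$ boxes. In each
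box, a moving register has side length $1$ or $2^\ell$, and every
$Y_{r,e}$ has side length $1$. The side at $z_i$ has length at most
$|Z_i|$, and the side at $z_r$ has length at most $|Z_r|/L$.

Split the side at each $z_i$ into parts whose lengths are distinct
powers of two. Discard the parts shorter than $2^{-P'}|Z_i|$. Over all
rounds this discards $O(2^{-P'}|\Omega|)$ configurations, which is at
most $2^{-P}N$ for a suitable integer $P'=P+O(1)$. There remain $O(P^g)$
boxes, which we call \emph{pieces}. Let $R\le N-|\Omega|$ be their total
size. Sort the pieces of all rounds by decreasing size, and assign to
them consecutive intervals of the same sizes, starting at $0$. The sizes
are powers of two, so these intervals are dyadic. They lie in $\Lambda$
by \eqref{eq:small}.

\emph{4. Reshaping the pieces.} Let $B$ be a piece of round $r$. Its
interval has the same size, has side length $1$ at every moving
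register, and has side length at most $|Z_i|/L$ at $z_i$. Change the
side lengths of $B$ into those of its interval by repeatedly halving a
side that is too long and doubling one that is too short. Only the sides
at the $z_i$ can be too short, each by a factor of at most $2^{P'}$. So
at most $gP'$ changes are needed.

Realize the successive lists of side lengths, including the first and
the last, as boxes $B_1,\dots,B_q\subset\Omega$, where $q=O(P)$ depends
on $B$. Round $r$ has $O(P^{g+1})$ such boxes, which is at most $L-1$
for $C$ large. Each has side length at most $|Z_r|/L$ at $z_r$. We can
therefore choose their $z_r$-sides disjoint from one another and from
the elements reserved in Step 2. Each box has side length $1$ at every
$Y_{r,e}$.

Put $B_0=B$. Two boxes with equal side lengths are related by a product
of bijections on the registers. So there are bijections
$f_{B,j}:B_{j-1}\to B_j$, each a union of at most two such products: for
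$j\ge2$, cut $B_{j-1}$ in half along the halved side and $B_j$ along the
doubled side.

\emph{5. The map of round $r$.} Regard each map as a $0$--$1$ matrix on
$\C^\Xi$, zero outside its domain, and write $1_D$ for the projection
onto $D$. Define
\begin{equation}
\label{eq:phi}
\Phi_r=1-\sum_{t=0}^{t_*}1_{D_t}+\sum_{t=1}^{t_*}\psi_t
+\sum_B\sum_{j=1}^{q}(f_{B,j}-1_{B_j}),
\end{equation}
where $B$ runs over the pieces of round $r$. On $X_{r-1}$ this operator
moves each point one step along the chains $D_0,\dots,D_{t_*}$ and
$B_0,\dots,B_q$. It annihilates the last boxes $B_q$ and the discarded
points, and it fixes every other point. Hence it maps the points of
$X_{r-1}$ that it does not annihilate bijectively onto $X_r$.

We claim that $\Phi_r$ has tree rank at most $L+K$. Fix $e\in\tau$, and
call the component of $\tau-e$ not containing $r$ the far side. Only
$Y_{r,e}$ changes sides in this round. Each term of \eqref{eq:phi} is of
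one of two types.

(i) The term acts as the identity on all registers on the far side other
than $Y_{r,e}$. This holds for the term $1$. If $r\notin e$, it also
holds for $1_{D_t}$ and $\psi_t$ whenever $t$ is at most the last
position of $Y_{r,e}$, by the order of the positions. The far side holds
exactly one of the input and the output of $Y_{r,e}$. Expanding in its
$L$ values shows that the \emph{sum} of all terms of this type has
Schmidt rank at most $L$.

(ii) The term is a sum of $O(1)$ tensor products over the registers,
each with a rank-one factor on $Y_{r,e}$, and so has Schmidt rank
$O(1)$. This holds for the terms from Step 4. It holds for the remaining
$1_{D_t}$ and $\psi_t$ as well. In these, $Y_{r,e}$ equals $0^\ell$ or
$*$ before and after, and fixing the starred registers and the bit at
position $t$ leaves a tensor product.

There are $O(\ell+P^h)$ terms of type (ii), which proves the claim for
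$C$ large.

\emph{6. Composition.} Restricted to $A_I$, the operator
$\Phi_g\cdots\Phi_1$ is a bijection from a subset of $A_I$ onto
$\Omega$. The restriction is local, so its tree rank is at most
$(L+K)^g$. For a piece $B$ of round $r$, follow
$\Phi_{r-1}\cdots\Phi_1$ by a product bijection from $B_q$ onto the
interval of $B$. The latter map has rank one on each moving register,
and hence tree rank one. We obtain a bijection from a subset of $A_I$
onto this interval, of tree rank at most $(L+K)^{g-1}$. All these
subsets of $A_I$ are disjoint, since the boxes $B_q$ of round $r$ are
disjoint and $\Phi_r$ annihilates them. The inverse maps together define
$\alpha_I$.
\end{IEEEproof}

We now join this construction to its mirror image. The protocol must
keep $\Omega$ and the intervals in superposition, since measuring which
one occurs would lose rank.

\begin{lemma}
\label{lm:bip}
There is a constant $c_H$ such that the following holds for every
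integer $P\ge2$ and every $\eta\in(0,1]$. If $w_e\ge(P/\eta)^{c_H}$ for
all $e$, then LOCC prepares with certainty a matching state between
$A_I$ and $A_J$ of rank at least $(1-2^{-P})N$. It uses a maximally
entangled state of dimension at most $(1+\eta)w_e$ on each edge $e$.
\end{lemma}

\begin{IEEEproof}
Take the least $\ell$ with $L\ge4hK/\eta$. Then
$L\le(P/\eta)^{O(1)}$, so for $c_H$ large Lemma~\ref{lm:gather} applies,
both as stated and with $I,J$ exchanged. Let $M_0=\Omega$. Let
$M_1,M_2,\dots$ be the nonempty intersections of an interval from the
partition for $I$ with one from the partition for $J$. Two dyadic
intervals are nested or disjoint, so these are at most $2K$ dyadic
intervals. They partition the shorter of the two intervals $[0,R)$.
Hence $\sum_\sigma|M_\sigma|\ge(1-2^{-P})N$.

Consider the unnormalized state
\begin{equation}
\sum_\sigma|M_\sigma|^{-1/2}\,\ket{\sigma}^{\otimes h}
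\ket{\alpha_I,M_\sigma}\ket{\alpha_J,M_\sigma},
\end{equation}
in which each vertex has a copy of $\sigma$ and the last two factors are
in the $I$- and $J$-placements. Its tree rank is at most
\[
(L+K)^h+2K(L+K)^{h-2}\le(L+2K)^h\le(1+\eta)L^h.
\]
Prepare it by Lemma~\ref{lm:tree}. Then teleport the large registers of
the $I$-placement to the $J$-ends. In total, edge $e$ uses dimension at
most $(1+\eta)w_e$.

The two copies of each large or small register are now at the same
vertex. Given $\sigma$, both range over the same side of $M_\sigma$,
which we identify with $\mathbb{Z}_{q_\sigma}$. Let $\bar q$ be a common
multiple of the $q_\sigma$. The vertex measures with the operators
\[
\sum_\sigma\ket{\sigma}\bra{\sigma}\otimes
\frac{\sqrt{q_\sigma}}{\bar q}\sum_{y\in\mathbb{Z}_{q_\sigma}}
e^{2\pi\mathrm{i}vy/q_\sigma}\bra{y,y+u},
\qquad u,v\in\mathbb{Z}_{\bar q}.
\]
These form a complete measurement on the subspace containing the state.
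The product of $q_\sigma$ over all registers is $|M_\sigma|$. So for
every sequence of outcomes, the remaining state is proportional to
\[
\sum_\sigma\ket{\sigma}^{\otimes h}\sum_{\omega\in M_\sigma}
e^{\mathrm{i}\theta_\omega}\ket{\alpha_I(\omega)}
\ket{\alpha_J(\pi_\sigma\omega)},
\]
with known phases and known permutations $\pi_\sigma$ of $M_\sigma$.
Finally, measure each copy of $\sigma$ in the Fourier basis, as is done
in quantum network coding~\cite{KLNR}. This only changes the phases.
Since $\alpha_I$ and $\alpha_J$ are injective, a matching state of rank
$\sum_\sigma|M_\sigma|$ is left.
\end{IEEEproof}

\subsection{General networks}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Write $\MC=\MC(\Net)$. Constants now depend only on $n$.

\emph{1. Blocks.} Attach a new source $s'$ to $s$ and a new sink $t'$ to
$t$ by edges of dimension $\MC\ge d_{\min}$. The vertices $s$ and $t$
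can simulate them locally. A cut that crosses a new edge has value a
multiple of $\MC$, so the min-cut and the gap are preserved. Choose a
maximal chain of minimum cuts
\[
\{s'\}=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_m=V\cup\{s'\}.
\]
Fix a \emph{block} $W=S_k\setminus S_{k-1}$. For $U\subset W$, let
$a(U)$, $b(U)$ and $d(U)$ be the products of the dimensions of the edges
from $U$ to $S_{k-1}$, to the complement of $S_k$, and to
$W\setminus U$, respectively. The cut $S_{k-1}\cup U$ has value
$\MC\cdot b(U)d(U)/a(U)$. Thus $a(W)=b(W)$, and this number exceeds $1$
because the graph is connected. By maximality of the chain,
\begin{equation}
\label{eq:slack}
d(U)\ge(1+\epsilon)\,a(U)/b(U)\qquad(\emptyset\ne U\subsetneq W).
\end{equation}
Applying this to $U$ and to $W\setminus U$ gives $d(U)>1$, so $W$ is
connected. Call $v\in W$ an \emph{input} if $a(v)>1$ and an
\emph{output} if $b(v)>1$. A vertex may be both.

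\emph{2. A flow with slack.} Put $\lambda=\log d_{\min}$ and
$\gamma=n^{-2}\log(1+\epsilon)\le\lambda/4$. Prescribed net outflows
that sum to zero are realized by a flow whenever, for every vertex set,
their sum is at most the capacity of its boundary~\cite{Gale}. By
\eqref{eq:slack}, there is a real flow $f$ inside $W$ with net outflow
$\log a(v)-\log b(v)$ at each $v$ and with $|f_e|\le\log d_e-\gamma$.

Call $e$ \emph{heavy} if $|f_e|\ge\lambda/4$. Direct the heavy edges
along $f$ and all other edges both ways. Let $\mathcal P$ be the set of
simple directed paths from an input to an output, including those of
length zero. Let $H$ be the bipartite multigraph with the inputs on one
side, the outputs on the other, and edge set $\mathcal P$. A vertex of
both kinds appears on both sides.

We check that $H$ is connected. If the set of vertices not reachable
from an input were nonempty, all of its boundary edges would be heavy
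and directed outwards. It would have positive net outflow and contain no
input, which is impossible. Likewise, every vertex reaches an output.
The inputs that reach $v$ and the outputs reached from $v$ therefore lie
in one component of $H$. Adjacent vertices give the same component, and
$W$ is connected.

\emph{3. Making every path large.} Let $\theta=\lambda/(4|\mathcal P|)$.
Give each path in $\mathcal P$ weight $\theta$, and subtract these path
flows from $f$. No heavy edge reverses direction. The remaining parts of
the supplies $\log a(v)$ and demands $\log b(v)$ are nonnegative.
Decompose the remaining flow into cycles and simple paths from supplies
to demands, and drop the cycles. These paths belong to $\mathcal P$.
Adding their weights gives numbers $x_p\ge\theta$ for all
$p\in\mathcal P$. The paths starting at $v$ have total weight
$\log a(v)$, and those ending at $v$ have total weight $\log b(v)$.

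The total weight through $e$ is at most $|f_e|$ if $e$ is heavy, and at
most $3\lambda/4$ otherwise. In both cases it is at most
$\log d_e-\gamma$. Set $w_p=2^{x_p}$ and
$\eta=2^{\gamma/|\mathcal P|}-1$. Then
\[
\prod_{p\ni e}(1+\eta)w_p\le d_e.
\]
So entanglement swapping provides, for all $p$ at once, a maximally
entangled state of any integer dimension up to $(1+\eta)w_p$ between the
ends of $p$.

Only finitely many $H$ occur for a given $n$. Also $1/\eta=O(1/\epsilon)$
and $w_p\ge d_{\min}^{1/(4|\mathcal P|)}$. For $c$ large,
Lemma~\ref{lm:bip} therefore applies with $P+n$ in place of $P$. Using
only its internal edges, the block prepares a matching state between
registers of dimensions $a(v)$ at its inputs and $b(v)$ at its outputs.
Its rank is at least $(1-2^{-P-n})a(W)$.

\emph{4. Joining the blocks.} Suppose that $s'$ shares a matching state
with registers of dimensions $d_e$, one at the outer end of each edge
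$e$ leaving $S_{k-1}$. For $k=1$ this is the edge $s's$. Each input of
the $k$th block makes a Bell measurement between its incoming registers
and its input register of the block's state. Each output then teleports
its output register, factor by factor, along its edges leaving $S_k$.

The coefficient matrix is thereby multiplied by a generalized Pauli
matrix, and then by the block's matrix tensored with an identity. Up to
normalization, all of these are partial permutation matrices with
phases, of size $\MC$. So we have a matching state for $S_k$, and the
rank has dropped by at most $2^{-P-n}\MC$. No edge is used twice.

After $m\le n$ blocks, $s'$ and $t'$ share a known maximally entangled
state of rank at least $(1-2^{-P})\MC$. They can convert it to one of
dimension $\lceil(1-2^{-P})\MC\rceil$. This equals $\MC$ when
$2^P>\MC$.
\end{IEEEproof}

We remark that the dependence on the gap cannot be removed. For $w\ge2$,
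the bridge network with $d_1=d_4=w+1$, $d_2=d_3=w^2+w-1$ and $d_5=w$ has
$\RO=\MC-1$ by~\cite[Corollary 1.2]{GLS}. Here $d_{\min}=w$ and
$\log\MC=O(\log w)$, but the gap is only $1/(w^2+w-1)$.

\section{The gap between $\QO(\Net)$ and $\RO(\Net)$}
\label{sec:gap}

We next show that the dependence on $\log\MC$ cannot be removed either.
Below, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ are the trace,
Hilbert--Schmidt and operator norms. For a nonzero $D\times D$ matrix
$\beta$, put
\[
F(\beta)=\frac{\|\beta\|_1^2}{D\|\beta\|_2^2}\le1.
\]
This quantity is multiplicative under tensor products. It equals $1$
exactly for multiples of unitaries.

\begin{lemma}
\label{lm:F}
Suppose that the edges at $s$ have total dimension $D$, and so do the
edges at $t$. Then some tensor assignment has
$F(\beta)\ge(\QO(\Net)/D)^3$.
\end{lemma}

\begin{IEEEproof}
Let $m=\QO(\Net)$. An optimal protocol is a separable channel. It has
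Kraus operators $K_x\otimes\bra{\tau_x}\otimes L_x$, where
$K_x,L_x:\C^D\to\C^m$ act at $s,t$, and $\tau_x$ is a product vector on
the other vertices. Applying $\bra{\tau_x}$ to the normalized resource
state gives the matrix $\beta_x$ of a tensor assignment. The protocol is
exact, so $K_x\beta_xL_x^{\mathsf T}=c_x1_m/\sqrt m$ with
$\sum_x|c_x|^2=1$. Tracing the completeness relation over $s$ and $t$
gives
\[
\sum_x\|K_x\|_2^2\,\|L_x\|_2^2\,\|\beta_x\|_2^2=D^2.
\]
Hence some $x$ with $c_x\ne0$ has
$\|K_x\|_2\|L_x\|_2\|\beta_x\|_2\le D|c_x|$.

Bound $|\det(K_x\beta_xL_x^{\mathsf T})|$ by the product of the $m$
largest singular values of each of the three factors. The inequality of
arithmetic and geometric means then gives
\[
\frac{|c_x|}{\sqrt m}\le\frac{\|K_x\|_2}{\sqrt m}\,
\frac{\|\beta_x\|_1}{m}\,\frac{\|L_x\|_2}{\sqrt m}
\le\frac{D|c_x|\,\|\beta_x\|_1}{m^2\|\beta_x\|_2}.
\]
This rearranges to $F(\beta_x)\ge(m/D)^3$.
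\end{IEEEproof}

\subsection{Unitaries of bounded Schmidt rank}

The maps $\beta$ of a bridge network are exactly the operators of
Schmidt rank at most $d_5$. We therefore ask when a unitary
\begin{equation}
\label{eq:U}
U=\sum_{i=1}^rA_i\otimes B_i:\
\C^a\otimes\C^b\to\C^{a'}\otimes\C^{b'}
\end{equation}
exists. One source of examples is a tiling of an $a\times b$ rectangle
by $r$ integer squares: translate each square to its mirror position in
the $b\times a$ rectangle. Dehn~\cite{Dehn} proved that a rectangle
tiled by finitely many squares has a rational side ratio, and
Kenyon~\cite{Kenyon} bounded the number of squares needed in terms of
that ratio. The following rigidity holds for all unitaries. It also
recalls the local constancy of the index of a quantum cellular
automaton~\cite{GNVW}, but here the dimensions are unbounded.

\begin{theorem}
\label{th:dehn}
For each $r$ there is a set $\mathcal I_r$ of at most $7^{8(r^2+1)^2}$
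positive numbers with the following properties.
\begin{enumerate}
\item Every unitary \eqref{eq:U} has $a'/a\in\mathcal I_r$.
\item For each positive $\rho\notin\mathcal I_r$ there is $\delta>0$
such that $F(\beta)\le1-\delta$ for every nonzero
$\beta:\C^a\otimes\C^b\to\C^{a'}\otimes\C^{b'}$ of Schmidt rank at most
$r$ with $a'/a=b/b'=\rho$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $W=\sum_{i\le r}A_i\otimes B_i$ be any operator of the format
\eqref{eq:U}. Let $X$ be the Gram matrix of the operators $1_a$ and
$A_i^*A_j$, indexed by $\{0\}\cup[r]^2$. Let $X'$ be the Gram matrix of
$1_{a'}$ and $A_iA_j^*$. For both, use the inner product
$\tr(x^*y)/a$. Then $X_{00}=1$ and $X'_{00}=a'/a$. By cyclicity of the
trace,
\begin{equation}
\label{eq:cyc}
X'_{ij,kl}=X_{jl,ik},\quad X'_{0,kl}=X_{0,lk},\quad X'_{ij,0}=X_{ji,0}.
\end{equation}
Define $Y,Y'$ in the same way from the $B_i$, dividing by $b$. Let
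$\chi_0=-1$ and $\chi_{ij}=1$, and put
\[
[X,Y]=\sum_{\mu,\nu}\chi_\mu\chi_\nu X_{\mu\nu}Y_{\mu\nu}.
\]
By the Schur product theorem, this is nonnegative for any two positive
semidefinite matrices. For our Gram matrices,
\begin{equation}
\label{eq:defect}
\begin{aligned}
{}[X,Y]&=\|W^*W-1\|_2^2/(ab),\\
[X',Y']&=\|WW^*-1\|_2^2/(ab).
\end{aligned}
\end{equation}
The relations \eqref{eq:cyc} permute all entries except the $00$ entry,
and they preserve the signs $\chi_\mu\chi_\nu$. So any two pairs
$(X,X')$ and $(Y,Y')$ that satisfy them obey
\begin{equation}
\label{eq:index}
[X',Y']-[X,Y]=X'_{00}Y'_{00}-X_{00}Y_{00}.
\end{equation}

Let $\mathcal V_r$ be the set of \emph{all} quadruples $(X,X',Y,Y')$ of
positive semidefinite matrices such that both pairs satisfy
\eqref{eq:cyc} and
\[
X_{00}=Y_{00}=1,\qquad [X,Y]=[X',Y']=0.
\]
On $\mathcal V_r$ we have $X'_{00}Y'_{00}=1$ by \eqref{eq:index}. Define
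$\mathcal I_r$ as the set of values of $X'_{00}$ on $\mathcal V_r$.
Property 1 follows from \eqref{eq:defect}.

To count these values, take a differentiable path in $\mathcal V_r$ with
parameter $u$, and fix an interior point $u_0$. Pair the $X$-matrices at
$u$ with the $Y$-matrices at $u_0$. Then \eqref{eq:index} reads
\[
\frac{X'_{00}(u)}{X'_{00}(u_0)}-1=[X'(u),Y'(u_0)]-[X(u),Y(u_0)].
\]
Both brackets are nonnegative functions of $u$ that vanish at $u_0$, so
both have derivative zero there. Hence $X'_{00}$ is constant along the
path. Any two points in a connected component of a semialgebraic set are
joined by a continuous path that is smooth away from finitely many
points~\cite{BCR}. Thus $X'_{00}$ is constant on each component of
$\mathcal V_r$.

Writing each of the four matrices as $Z^*Z$ shows that $\mathcal V_r$ is
a continuous image of a real algebraic set in $M=8(r^2+1)^2$ variables,
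defined by equations of degree at most $4$. By Milnor's
theorem~\cite{Milnor}, such a set has at most $4\cdot7^{M-1}$
components. This bounds $|\mathcal I_r|$.

For Property 2, suppose that $F(\beta)\to1$ along a sequence of such
operators, whose dimensions may vary. Normalize $\|\beta\|_2^2=ab$. A
unitary polar factor $U$ of $\beta$ satisfies
$\|\beta-U\|_2^2=2ab-2\|\beta\|_1=o(ab)$. Take its Schmidt decomposition
$U=\sum_is_iA_i\otimes B_i$, with $s_i$ nonincreasing,
$\tr A_i^*A_j=a\delta_{ij}$ and $\tr B_i^*B_j=b\delta_{ij}$. Then
$\sum_is_i^2=1$. Since $\beta$ has Schmidt rank at most $r$, we also
have $\sum_{i>r}s_i^2\to0$.

Pass to a subsequence on which $s_1,\dots,s_r$ converge, and let $W$ be
the sum of those of the first $r$ terms whose limit is positive. Then
$\|W-U\|_2^2=o(ab)$. From
$s_iA_i=b^{-1}\tr_2[(1\otimes B_i^*)U]$ we get
$s_i\|A_i\|\le\|B_i\|_1/b\le1$, and likewise $s_i\|B_i\|\le1$. So the
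factors of $W$ are bounded in operator norm. It follows that the four
Gram matrices of $W$ are bounded and that both quantities in
\eqref{eq:defect} tend to zero. Any limit point lies in $\mathcal V_r$
and has $X'_{00}=\rho$. Hence $\rho\in\mathcal I_r$, a contradiction.
\end{IEEEproof}

\subsection{Bridge networks}

Let $\mathcal B(p,r)$ be the bridge network with $d_1=d_4=p$,
$d_2=d_3=p+1$ and $d_5=r$. The case $p=2$ is the family studied
in~\cite{CJYZ}.

\begin{theorem}
\label{th:bridge}
Let $r\ge3$. For all but $2^{O(r^4)}$ integers $p\ge2$, there is
$\delta>0$ with the following property. Let $\Net$ consist of $m\ge1$
copies of $\mathcal B(p,r)$ sharing $s$ and $t$, with $d_1,\dots,d_4$
multiplied by any integer $k\ge1$. Then $\Net$ has gap $1$, and
\begin{equation}
\RO(\Net)=\MC(\Net),\qquad\QO(\Net)\le(1-\delta)^m\MC(\Net).
\end{equation}
\end{theorem}

\begin{IEEEproof}
The cut values of $\mathcal B(p,r)$ are $p(p+1)$, which occurs twice,
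$p^2r$ and $(p+1)^2r$. The last two are at least $2p(p+1)$. Cut values
multiply over the copies, so $\Net$ has gap $1$, and its min-cut is the
total dimension at $s$ and at $t$.

Map a $p\times(p+1)$ array $x$ to the $(p+1)\times p$ array
$y_{ij}=x_{ij}+x_{i-1,j+1}$, where entries out of range are zero. This
map has Schmidt rank at most $2$. On each antidiagonal it is a square
triangular matrix with unit diagonal, so it is invertible. Tensoring
with identities, and then over the copies, gives $\RO=\MC$.

Exclude those $p$ with $(p+1)/p\in\mathcal I_r$. Every map $\beta$ of
$\Net$ is a tensor product of $m$ operators covered by Property 2 of
Theorem~\ref{th:dehn}. The bound on $\QO$ follows from the
multiplicativity of $F$ and Lemma~\ref{lm:F}.
\end{IEEEproof}

In particular, $\RO/\QO$ is unbounded over networks of growing size. For
networks of bounded size, our two results determine the worst loss up to
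the value of an exponent.

\begin{corollary}
Fix $n\ge4$ and $\epsilon\in(0,1]$. Let $\Delta(r)$ be the supremum of
$1-\QO/\MC$ over networks with at most $n$ vertices, gap $\epsilon$ and
$d_{\min}\ge r$. For large $r$,
\begin{equation}
2^{-O(r^4)}\le\Delta(r)\le2^{-\lfloor\epsilon r^{1/c}\rfloor}.
\end{equation}
The lower bound is witnessed by a bridge network with $d_{\min}=r$,
$\log\MC=O(r^4)$ and $\QO<\RO=\MC$.
\end{corollary}

\begin{IEEEproof}
The upper bound is Theorem~\ref{th:main} with
$P=\lfloor\epsilon r^{1/c}\rfloor$. By Theorem~\ref{th:bridge}, there is
$p$ with $r\le p\le2^{O(r^4)}$ and
$\QO(\mathcal B(p,r))\le p(p+1)-1$.
\end{IEEEproof}

\section{The networks $(G,kd,S,T)$ and $(G,d^k,S,T)$}
\label{sec:k}

Write $\Net^{\odot k}=(G,kd,S,T)$ and $\Net^{\boxtimes k}=(G,d^k,S,T)$.
Conjecture 11 of~\cite{CJYZ}, attributed there to~\cite{CFSSM}, asserts
that $\RO(\Net^{\odot k})=\MC(\Net^{\odot k})$ for all large $k$. It was
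shown for the bridge network in~\cite{CJYZ}, and for infinitely many $k$
on every network in~\cite{Yu}. The variant in which different vertices
must carry the same tensor behaves differently~\cite{Hastings,GLW}, and
we do not consider it. Theorem~\ref{th:main} gives the conjecture even
for deterministic protocols. It also shows that the asymptotic capacity
is reached exactly after few uses.

\begin{theorem}
Let $\Net$ be any network. For all sufficiently large $k$,
\begin{equation}
\QO(\Net^{\odot k})=\RO(\Net^{\odot k})=\MC(\Net^{\odot k}).
\end{equation}
If $\Net$ has $n$ vertices and gap $\epsilon$, then also
$\QO(\Net^{\boxtimes k})=\MC(\Net)^k$ for all
$k\ge C\log(2\epsilon^{-1}\log\MC(\Net))$, where $C$ depends only on
$n$.
\end{theorem}

\begin{IEEEproof}
The ratio of two cut values of $\Net^{\odot k}$ is a constant times an
integer power of $k$. So these networks have a common gap for all large
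$k$. They have $d_{\min}\ge k$ and $\log\MC=O(\log k)$, and
Theorem~\ref{th:main} applies with $P=\lfloor\log\MC\rfloor+1$.

The network $\Net^{\boxtimes k}$ has gap $\epsilon$ and
$d_{\min}\ge2^k$. It therefore suffices that
$2^k\ge((k\log\MC(\Net)+1)/\epsilon)^c$, which holds in the stated
range for $C$ large.
\end{IEEEproof}

Two quantitative questions remain. Our constant $c$ grows quickly with
$n$, and we do not know its true order. Also, a $p\times(p+1)$ rectangle
can be tiled by $O(\log p)$ integer squares~\cite{Kenyon}, so by
Lemma~\ref{lm:tree} the network $\mathcal B(p,r)$ attains its min-cut
for some $r=O(\log p)$. Theorem~\ref{th:bridge} shows that almost all
$p$ require $r=\Omega((\log p)^{1/4})$. We leave the correct exponent
open.

\end{document}
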